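\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\lo}{\underline{\alpha}}

\title{Exact and Approximate Equilibrium in\\ Simple Coalitional Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a simple coalitional congestion game every agent picks one resource from a common set, resource costs are nonnegative and nondecreasing, and the agents are partitioned into coalitions that minimize their total cost. Kuniavsky and Smorodinsky proved that a pure Nash equilibrium exists when no coalition has more than two members. We extend their theorem to all partitions. There is always a pure profile in which every singleton and every pair plays an exact best reply, while every coalition of size $s\ge3$ is within a factor $(3+\sqrt{s+1})/2$ of its best reply. As long as singletons must play best replies, this factor is optimal up to an additive constant smaller than $3/2$. We also determine, for three or more resources, which partitions guarantee an exact equilibrium.
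\end{abstract}

\section{Introduction}

In a congestion game, agents share resources whose costs depend on the number of users. Rosenthal \cite{Ros} showed that these games have pure Nash equilibria. Often several agents have a common owner, as when one client submits several jobs to a pool of servers, and the owner cares only about their total cost. This leads to the Coalitional Congestion Games (CCG) of Fotakis et al.\ \cite{FKS} and Hayrapetyan et al.\ \cite{HTW}, whose players are the blocks of a partition of the agents.

We study simple games, in which every agent picks one resource from a common set. Costs are only assumed to be nonnegative and nondecreasing. Kuniavsky and Smorodinsky \cite{KS} proved that such a CCG has a pure equilibrium if all coalitions are singletons or pairs, and that a triple facing a singleton may have none. Their theorem gives no guarantee once a larger coalition is present. We show that the guarantee for singletons and pairs survives in full, and we determine almost exactly what can be promised to the other coalitions at the same time.

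Call a coalition \emph{$\beta$-stable} if it pays at most $\beta$ times the cost of its best reply, and let
\[
\alpha(s)=\frac{1+\sqrt{s+1}}{2}.
\]
We prove the following for simple games.

\begin{enumerate}
\item For every partition there is a profile in which singletons and pairs play best replies and every coalition of size $s\ge3$ is $(\alpha(s)+1)$-stable (Theorem \ref{main}). The theorem of \cite{KS} is the case in which there are no such coalitions.
\item If only singletons must play exact best replies, the factor improves to $\alpha(s)$. This holds even if each agent has its own set of accessible resources (Theorem \ref{sharp}).
\item If singletons must play best replies, then for $s\ge3$ the optimal factor exceeds $\alpha(s)-1/2$. It equals $\alpha(s)$ when $s+1$ is a perfect square (Theorem \ref{lower}).
\item With three or more resources, a partition guarantees an exact equilibrium for all costs if and only if its coalition sizes differ by at most one (Theorem \ref{exact}).
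\end{enumerate}

The other existence results for coalitions that we know restrict the costs. Equilibria exist for linear costs \cite{FKS}, and in simple games for convex costs \cite{HTW,TT}. Harks, Klimm and Peis \cite{HKP} extend the latter result to polymatroid strategy spaces and player-specific costs. They assume a regularity condition under which a coalition's marginal cost never falls when the others add load. Nondecreasing costs need not satisfy it, even for pairs. For arbitrary nondecreasing costs, Christodoulou et al.\ \cite{CG} obtain approximate equilibria in weighted congestion games. There a player cannot split its weight, and the factor is the number of players. Our factors depend only on the size of the deviating coalition. The partition equilibria of \cite{FT,ACH} are a different notion, since they only consider deviations that hurt no member of the coalition.

Several of our tools are borrowed. The proof of Theorem \ref{main} moves members of pairs off one crowded resource, as in \cite{KS}, and rebalances the large coalitions by the successive shortest path method \cite[Chapter 9]{AMO}. Equilibria are also built one unit at a time in \cite{TT,HKP}. Theorems \ref{sharp} and \ref{exact} apply Rosenthal's potential to modified costs, a familiar device (see, e.g., \cite{SV}). That symmetry can replace convexity assumptions, as it does in the positive half of Theorem \ref{exact}, is known from Cournot oligopoly \cite{RS}.

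Section 2 sets up the model. Section 3 treats arbitrary partitions and Section 4 treats exact equilibria. Proofs not given in the text are in the appendix.

\section{Model}

A \emph{simple congestion game} $G$ has $n$ agents and a finite set $R$ of resources. Each agent picks one resource. If $t$ agents pick $r$, each of them pays $P_r(t)$. Throughout, every $P_r$ is nonnegative and nondecreasing. We put $P_r(0)=0$, $P_r(t)=P_r(n)$ for $t>n$, and $\Delta_r(t)=P_r(t)-P_r(t-1)$. In a game \emph{with restricted access}, each agent may only pick from its own nonempty subset of $R$. Access is unrestricted unless we say otherwise.

Let $C=\{C_1,\dots,C_K\}$ be a partition of the agents, and let $n_k=|C_k|$. The players of the CCG $G^C$ are the coalitions. Given a pure profile, let $x_{kr}$ be the number of members of $C_k$ on $r$, and let $X_r=\sum_k x_{kr}$ be the \emph{load} of $r$. Coalition $k$ pays
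\[
\cost_k(x)=\sum_{r\in R}x_{kr}P_r(X_r).
\]
If a coalition has $h$ members on a resource $r$ with load $t-1$, then adding one more member to $r$ raises its payment there by
\begin{equation}\label{marg}
P_r(t)+h\,\Delta_r(t).
\end{equation}

For $\beta\ge1$, coalition $k$ is \emph{$\beta$-stable} at $x$ if $\cost_k(x)\le\beta\,\cost_k(x'_k,x_{-k})$ for every joint deviation $x'_k$ of its members. Thus $1$-stable means playing a best reply, and $x$ is a pure Nash equilibrium if all coalitions are $1$-stable.

A coalition $k$ \emph{can shift a unit} from $r$ to $o\ne r$ if one of its deviations lowers $x_{kr}$ by one, raises $x_{ko}$ by one, and changes no other entry of $x_k$. With unrestricted access this just means $x_{kr}\ge1$.

\section{CCG and Approximate Equilibria}

At a Nash equilibrium of $G$ itself, a coalition of size $s$ is $s$-stable. Indeed, a deviation that raises the load of $o$ costs at least $P_o(X_o+1)$, and no member currently pays more than that. To do better, we discourage a coalition from concentrating its members. Define strictly increasing weights
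\[
f_s(t)=\Bigl(\frac{t}{s+1-t}\Bigr)^{s/(2s+2)}\quad(0\le t\le s),\qquad f_s(s+1)=\infty .
\]
With these weights, a test on single units controls all joint deviations.

\begin{proposition}\label{test}
Let $G$ be a simple congestion game, possibly with restricted access, let $x$ be a profile of $G^C$, and let coalition $k$ have size $s$. Suppose that
\begin{equation}\label{local}
f_s(x_{kr})P_r(X_r)\le f_s(x_{ko}+1)P_o(X_o+1)
\end{equation}
whenever $k$ can shift a unit from $r$ to $o$. Then $k$ is $\alpha(s)$-stable at $x$.
\end{proposition}

This test is the starting point for our main result.

\begin{theorem}\label{main}
Let $G$ be a simple congestion game with nonnegative nondecreasing costs, and let $C$ be any partition. Then $G^C$ has a pure profile in which every coalition of size at most $2$ plays a best reply and every coalition of size $s\ge3$ is $(\alpha(s)+1)$-stable.
\end{theorem}

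The additive $1$ enters the proof only when we make the pairs exact. Without that requirement we obtain a smaller factor in a larger class of games.

\begin{theorem}\label{sharp}
Let $G$ be a simple congestion game with nonnegative nondecreasing costs, possibly with restricted access, and let $C$ be any partition. Then $G^C$ has a pure profile in which every singleton plays a best reply and every coalition of size $s\ge2$ is $\alpha(s)$-stable.
\end{theorem}

Can pairs also be made exact under restricted access? They cannot, even with three agents.

\begin{example}
Resource $A$ costs $0,6,8$ at loads $1,2,3$. Resources $B$ and $E$ have constant costs $11$ and $7$. The members of a pair have access to $A$ and $B$, and a singleton has access to $A$ and $E$. The costs of the pair and the singleton are:
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
 & $A$ & $E$\\ \hline
$A,A$ & $16,\ 8$ & $12,\ 7$\\ \hline
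$A,B$ & $17,\ 6$ & $11,\ 7$\\ \hline
$B,B$ & $22,\ 0$ & $22,\ 7$\\ \hline
\end{tabular}
\end{center}
The last row is strictly dominated, and best replies cycle through the other four cells.
\end{example}

Can the factors in Theorems \ref{main} and \ref{sharp} be lowered substantially? Note that $\alpha(s)=s/(2\sqrt{s+1}-2)$, and define
\[
\lo(s)=\frac{s}{\lceil 2\sqrt{s+1}\,\rceil-2}.
\]

\begin{theorem}\label{lower}
Let $s\ge3$, and let $\beta,\gamma\ge1$ satisfy $\beta\gamma<\lo(s)$. There is a simple CCG with identical resources, one coalition of size $s$, and otherwise only singletons, in which no pure profile makes that coalition $\beta$-stable and all singletons $\gamma$-stable.
\end{theorem}

\begin{proof}
Let $h=\lceil2\sqrt{s+1}\,\rceil$ and $m=\lfloor h/2\rfloor$. Then $m(h-m)=\lfloor h^2/4\rfloor\ge s+1$, so $\lfloor s/m\rfloor\le h-m-1$. Choose $H$ with $\gamma<H<\lo(s)/\beta$. Take $m(s+1)$ agents and $m$ resources, each with cost
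\[
P(t)=0\ \ (t\le s),\qquad P(s+1)=1,\qquad P(t)=H\ \ (t\ge s+2).
\]
Suppose the loads are not all $s+1$. Then some resource has load at least $s+2$, and it carries a singleton who pays $H$. Another resource has load at most $s$, and there the singleton would pay at most $1$. So it is not $\gamma$-stable.

Suppose all loads are $s+1$. The coalition pays $s$, and it has at most $\lfloor s/m\rfloor$ members on some resource $o$. Let it move one member to $o$ from every other resource it uses. Its members outside $o$ now pay nothing, and at most $\lfloor s/m\rfloor+m-1\le h-2$ members are on $o$. Its new cost is at most $H(h-2)<s/\beta$, so it was not $\beta$-stable.
\end{proof}

If $s+1$ is a perfect square, then $\lo(s)=\alpha(s)$. For every $s\ge3$,
\[
\alpha(s)-\lo(s)<\frac{\alpha(s)}{2\sqrt{s+1}-1}\le\frac12 .
\]
Now take $\gamma=1$, so that singletons play best replies. The factors $\frac32,2,\frac52,\dots$ given by Theorem \ref{sharp} for $s=3,8,15,\dots$ are then optimal. The factor in Theorem \ref{main} exceeds the optimum by less than $3/2$ for every $s\ge3$.

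One may instead ask for a single factor common to all coalitions, singletons included, when sizes are at most $d\ge3$. Our results place the best such factor between $\sqrt{\lo(d)}$ and $\alpha(d)$. We do not close that gap.

\section{CCG and Exact Equilibria}

For which partitions is approximation unavoidable? The example in \cite{KS} shows this for sizes $3$ and $1$. In fact, any two sizes that differ by two or more suffice, whatever the other coalitions are.

\begin{theorem}\label{exact}
Fix a partition $C$ and an integer $m\ge3$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every simple congestion game $G$ with $m$ resources and nonnegative nondecreasing costs, $G^C$ has a pure Nash equilibrium.
\item[(b)] $\max_k n_k-\min_k n_k\le1$.
\end{enumerate}
The implication from (b) to (a) holds for every number of resources.
\end{theorem}

The counterexamples in Theorems \ref{lower} and \ref{exact} rest on finitely many strict inequalities. They therefore persist when the costs are made strictly increasing by adding $\eta t$ to $P_r(t)$, for a small $\eta>0$.

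\appendix
\section{Appendix - Proofs}

We first record two properties of the weights. Within each proof, $\alpha=\alpha(s)$ and $f=f_s$, where $s$ is the size of the coalition under discussion. Note that $4\alpha(\alpha-1)=s$.

\begin{lemma}\label{weights}
Let $y\ge0$ and $v\ge1$ be integers with $y+v\le s$. Then:
\begin{enumerate}
\item[(a)] $\displaystyle v\,\frac{f(y+1)}{f(v)}\le\alpha+(\alpha-1)\frac{yv}{s-y}$.
\item[(b)] If $v\le y+1$, then $\displaystyle v\,\frac{f(y+1)}{f(v)}\le y+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $u=y+1$, $\bar u=s+1-u=s-y$, $\bar v=s+1-v$ and $\tau=\sqrt{u\bar v/(\bar uv)}$. Then $f(u)/f(v)=\tau^{s/(s+1)}$. Since $s+1=v+\bar v$ and $(s+1)y=su-\bar u$,
\begin{align*}
(s+1)\Bigl(\frac{\alpha}{v}+\frac{(\alpha-1)y}{\bar u}\Bigr)
&=\alpha\,\frac{\bar v}{v}+(\alpha-1)s\,\frac{u}{\bar u}+1\\
&\ge2\sqrt{\alpha(\alpha-1)s}\;\tau+1=s\tau+1\ge(s+1)\tau^{s/(s+1)}.
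\end{align*}
Both inequalities compare an arithmetic mean with a geometric mean. Multiplying by $v/(s+1)$ gives (a).

If $v\le u$, then $\tau\ge1$. Also $v\le\bar u$, and hence $v\bar v\le u\bar u$. Thus $v\tau^{s/(s+1)}\le v\tau=\sqrt{v\bar v\,u/\bar u}\le u$, which is (b).
\end{proof}

Next we split a deviation into parts, one for each resource that gains load.

\begin{definition}
Fix a profile $x$ and a coalition $k$ of size $s$. A \emph{transfer} $(o,z,D)$ consists of a resource $o$, an integer $z$ with $1\le z\le s-x_{ko}$, and a set $D\subseteq R\setminus\{o\}$ with $|D|\le z$, such that $k$ can shift a unit to $o$ from each $r\in D$. The transfer is \emph{$\beta$-safe} if
\[
\sum_{r\in D\cup\{o\}}x_{kr}P_r(X_r)\le\beta\,(x_{ko}+z)P_o(X_o+z).
\]
\end{definition}

For a transfer with $y=x_{ko}$ we have $\sum_{r\in D}x_{kr}\le s-y$. Hence Lemma \ref{weights}(a) gives
\begin{equation}\label{sum}
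\sum_{r\in D}x_{kr}\frac{f(y+1)}{f(x_{kr})}\le\alpha z+(\alpha-1)y .
\end{equation}

\begin{lemma}\label{transfer}
With or without restricted access, the following hold.
\begin{enumerate}
\item[(a)] If $\beta\ge1$ and all transfers of $k$ are $\beta$-safe, then $k$ is $\beta$-stable.
\item[(b)] A transfer $(o,z,D)$ is $\alpha(s)$-safe if \eqref{local} holds for all $r\in D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given a deviation, draw an arc from the old to the new resource of every member who moves. The arcs decompose into cycles and paths, where each path runs from a resource with a net loss to one with a net gain. A net loss of $\ell$ starts exactly $\ell$ paths, and a net gain of $z$ ends exactly $z$ paths. Making only the moves on one path shifts a unit from its start to its end.

Attach every losing resource to the end of one of its paths. A resource $o$ with net gain $z$, together with the set $D$ attached to it, is a transfer. The sets $D\cup\{o\}$ partition the resources whose load changes. After the deviation $k$ pays $(x_{ko}+z)P_o(X_o+z)$ on $o$, a nonnegative amount on $D$, and the same as before on unchanged resources. Summing the safety inequalities proves (a).

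(b) Let $y=x_{ko}$ and $H=P_o(X_o+z)$. By \eqref{local}, $P_r(X_r)\le Hf(y+1)/f(x_{kr})$ for $r\in D$. By \eqref{sum}, $k$ pays at most $(\alpha z+(\alpha-1)y)H$ on $D$. It pays at most $yH$ on $o$, so the total is at most $\alpha(y+z)H$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{test}]
Combine the two parts of Lemma \ref{transfer}.
\end{proof}

For Theorems \ref{main} and \ref{sharp} we may assume that $|R|\ge2$ and that $P_r(1)>0$ for all $r$. For the latter, add $\varepsilon>0$ to all costs at positive loads. There are finitely many profiles, so one of them satisfies the conclusion along a sequence $\varepsilon\to0$, and stability passes to the limit. We keep these assumptions until Theorem \ref{main} is proved.

\begin{proof}[\bf Proof of Theorem \ref{sharp}]
Choose a feasible profile that minimizes
\[
\prod_{r}\prod_{t=1}^{X_r}P_r(t)\ \cdot\ \prod_{k}\prod_{r}\prod_{t=1}^{x_{kr}}f_{n_k}(t).
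\]
If $k$ shifts a unit from $r$ to $o$, this positive number is multiplied by the ratio of the right side of \eqref{local} to its left side. So \eqref{local} holds and Proposition \ref{test} applies. For a singleton, \eqref{local} reads $P_r(X_r)\le P_o(X_o+1)$, which says that it plays a best reply.
\end{proof}

For Theorem \ref{main} we use an auxiliary market. Call a coalition \emph{small} if it has at most two members, and \emph{large} otherwise. The \emph{buyers} are the large coalitions and a buyer $0$, who represents all members of small coalitions. Put $g_k=f_{n_k}$ for large $k$. Put $g_0(0)=0$ and $g_0(t)=1$ for $t\ge1$.

\begin{definition}
An \emph{allocation} on a nonempty set $S\subseteq R$ gives each buyer $k$ a nonnegative integer number $x_{kr}$ of units of each $r\in S$, with at most $n_k$ units in total for large $k$. Its loads are $X_r=\sum_kx_{kr}$. Positive numbers $\lambda_r$, one for each $r\in S$, and $\theta_k$, one for each buyer, \emph{support} $x$ if for all $r\in S$ and all buyers $k$,
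\begin{equation}\label{support}
P_r(X_r)\le\lambda_r\le P_r(X_r+1),\qquad g_k(x_{kr})\lambda_r\le\theta_k\le g_k(x_{kr}+1)\lambda_r .
\end{equation}
\end{definition}

For buyer $0$ this says that $\theta_0\le\lambda_r$ for all $r\in S$, with equality if $x_{0r}\ge1$. The next lemma is one step of the successive shortest path method, in multiplicative form.

\begin{lemma}\label{augment}
Let $(\lambda,\theta)$ support an allocation $x$ on $S$. Let $b$ be buyer $0$, or a large coalition holding fewer than $n_b$ units. There are an allocation $x'$ on $S$ and numbers $(\lambda',\theta')$ such that:
\begin{enumerate}
\item[(a)] $(\lambda',\theta')$ supports both $x$ and $x'$.
\item[(b)] From $x$ to $x'$, the total of $b$ rises by one and the totals of the other buyers are unchanged. One load rises by one and the other loads are unchanged. Each buyer's holding rises on at most one resource.
\item[(c)] $1\le\theta'_k/\theta_k\le\theta'_b/\theta_b$ for every buyer $k$.
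\end{enumerate}
\end{lemma}

\begin{proof}
Form a directed graph on the buyers, the resources in $S$ and a sink $\sigma$, with these arcs:
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Arc & Present & Length\\ \hline
$k\to r$ & if $g_k(x_{kr}+1)<\infty$ & $g_k(x_{kr}+1)\lambda_r/\theta_k$\\ \hline
$r\to k$ & if $x_{kr}\ge1$ & $\theta_k/(g_k(x_{kr})\lambda_r)$\\ \hline
$r\to\sigma$ & always & $P_r(X_r+1)/\lambda_r$\\ \hline
\end{tabular}
\end{center}
By \eqref{support} all lengths are at least $1$. The length of a path is the product of the lengths of its arcs. The sink is reachable from $b$, so there is a shortest simple path $\pi$ from $b$ to $\sigma$. For each node $v$, let $d(v)$ be the smaller of the distance from $b$ to $v$ and the length of $\pi$. Then $1=d(b)\le d(v)\le d(\sigma)$. An arc $v\to w$ of length $\ell$ satisfies $d(w)\le\ell\,d(v)$, with equality on $\pi$.

Set $\lambda'_r=\lambda_r\,d(\sigma)/d(r)$ and $\theta'_k=\theta_k\,d(\sigma)/d(k)$. This gives (c). With the new numbers, the arc $v\to w$ has length $\ell\,d(v)/d(w)\ge1$, with equality on $\pi$. Also $\lambda'_r\ge\lambda_r\ge P_r(X_r)$. Hence $(\lambda',\theta')$ supports $x$.

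Obtain $x'$ by raising $x_{kr}$ by one for each arc $k\to r$ of $\pi$, and lowering it by one for each arc $r\to k$ of $\pi$. Since $\pi$ is simple, (b) holds. For each changed holding or load, the tight inequality in \eqref{support} becomes a tight inequality on the opposite side. The remaining inequality follows because $g_k$ and $P_r$ are nondecreasing. So $(\lambda',\theta')$ supports $x'$ as well.
\end{proof}

We also need a best reply criterion for pairs.

\begin{lemma}\label{pair}
Suppose there is a number $\mu$ such that removing one member of a pair from its resource saves the pair at most $\mu$, while adding a member to any resource where the pair has at most one member costs it at least $\mu$. Then the pair plays a best reply.
\end{lemma}

\begin{proof}
If the others put load $Y$ on $r$, the pair pays $0$, $P_r(Y+1)$ or $2P_r(Y+2)$ for $0$, $1$ or $2$ members there. This sequence is convex. So a second removal from the same resource also saves at most $\mu$, and a second addition also costs at least $\mu$. A deviation makes equally many removals and additions.
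\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Suppose there are $\kappa$ small coalitions, of which $p$ are pairs. The empty allocation on $R$ is supported by $\lambda_r=c$ and $\theta_k=g_k(1)c$, where $c=\min_rP_r(1)>0$. Repeated use of Lemma \ref{augment} yields an allocation $x^0$, supported by some $(\lambda^0,\theta^0)$, in which each large coalition $k$ holds $n_k$ units and buyer $0$ holds $\kappa+p$ units.

\medskip\noindent
\textbf{Case 1:} $x^0_{0r}\le\kappa$ for all $r$.

List the units of buyer $0$ resource by resource, and number the small coalitions with the pairs first. Give the $i$th small coalition unit $i$, and also unit $i+\kappa$ if it is a pair. No pair receives two units of the same resource. Each member of a small coalition pays at most $\theta^0_0$, while $P_r(X^0_r+1)\ge\theta^0_0$ for all $r$. So singletons play best replies, and so do pairs by Lemma \ref{pair}. For large coalitions \eqref{support} implies \eqref{local}, and Proposition \ref{test} applies.

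\medskip\noindent
\textbf{Case 2:} $x^0_{0a}>\kappa$ for some resource $a$.

Here $\lambda^0_a=\theta^0_0$. Let $S=R\setminus\{a\}$ and
\[
Q(t)=P_a(t)+\Delta_a(t).
\]
By \eqref{marg}, $Q(t)$ is the marginal cost of a pair's second member on $a$ when the resulting load is $t$. We freeze the holdings of the large coalitions on $a$. Starting from $x^0$ restricted to $S$, with its supporting numbers, we repeat the following step.
\begin{enumerate}
\item If buyer $0$ holds exactly $\kappa$ units of $a$, stop.
\item Otherwise apply Lemma \ref{augment} on $S$ with $b=0$, obtaining $x',\lambda',\theta'$. If the value of $Q$ at the current load of $a$ is at most $\theta'_0$, stop without making any change.
\item Otherwise adopt $x',\lambda',\theta'$ on $S$, and remove one unit of buyer $0$ from $a$.
\end{enumerate}
Each completed step lowers the holding of buyer $0$ on $a$, so the process stops after some number $L\ge0$ of completed steps. Superscript $t$ refers to the state after $t$ steps. We write $x=x^L$, with loads $X_r$. Every buyer has the same total in $x$ as in $x^0$, and $X^0_a=X_a+L$.

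To turn $x$ into a profile, give every small coalition one unit of $a$, and give the other $p$ units of buyer $0$ to the pairs, one each.

We need three facts. First, by Lemma \ref{augment}(c) no $\theta_k$ ever decreases, so for every buyer $k$,
\begin{equation}\label{F1}
g_k(x_{ka})P_a(X_a)\le g_k(x^0_{ka})\lambda^0_a\le\theta^0_k\le\theta^L_k .
\end{equation}
Second, for every large $k$ and $0\le t\le L$,
\begin{equation}\label{F2}
\theta^t_k\le g_k(x_{ka}+1)\,\theta^t_0 .
\end{equation}
This holds at $t=0$ because $\lambda^0_a=\theta^0_0$, and Lemma \ref{augment}(c) preserves it. Third, with $t(i)=\max\{L+1-i,0\}$,
\begin{equation}\label{F3}
\theta_0^{t(i)}\le Q(X_a+i)\qquad\text{for all }i\ge1 .
\end{equation}
For $i\le L$ this holds because step $L+1-i$ began with load $X_a+i$ on $a$ and was completed. For $i>L$ it follows from $\theta^0_0=\lambda^0_a\le P_a(X_a+L+1)\le P_a(X_a+i)$.

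\medskip\noindent
\emph{Small coalitions.} By \eqref{F1} and \eqref{support}, each member of a small coalition pays at most $\theta^L_0$, while $P_r(X_r+1)\ge\theta^L_0$ for all $r\in S$. Singletons are on $a$, so they play best replies. For a pair with exactly one member on $a$, adding a member to $a$ costs $Q(X_a+1)\ge\theta^L_0$ by \eqref{F3}. Lemma \ref{pair} applies with $\mu=\theta^L_0$.

If some pair has both members on $a$, the process stopped by the second rule. The numbers $(\lambda',\theta')$ found there support $x$ on $S$, so $Q(X_a)\le\theta'_0\le P_r(X_r+1)$ for all $r\in S$. Lemma \ref{pair} applies with $\mu=\theta'_0$.

\medskip\noindent
\emph{Large coalitions.} Fix a large coalition $k$ of size $s$. By \eqref{support} and \eqref{F1},
\[
f(x_{kr})P_r(X_r)\le\theta^L_k\le f(x_{ko}+1)P_o(X_o+1)\qquad\text{for all }r\in R,\ o\in S .
\]
So all transfers into resources of $S$ are $\alpha$-safe, by Lemma \ref{transfer}(b). By Lemma \ref{transfer}(a), it remains to show that every transfer $(a,z,D)$ is $(\alpha+1)$-safe. Put
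\[
y=x_{ka}\le s-1,\qquad H=P_a(X_a+z),\qquad H_0=P_a(X_a).
\]
For $r\in D$, \eqref{support} and \eqref{F2} give
\[
f(x_{kr})\lambda^L_r\le\theta^L_k\le f(y+1)\theta^L_0\le f(y+1)\lambda^L_r .
\]
Hence $x_{kr}\le y+1$. Let $c_r=x_{kr}f(y+1)/f(x_{kr})$. By Lemma \ref{weights}(b) and \eqref{sum},
\begin{equation}\label{coef}
c_r\le y+1\quad(r\in D),\qquad\sum_{r\in D}c_r\le\alpha z+(\alpha-1)y .
\end{equation}

For $r\in S$ define $w^t_r=f(x^t_{kr})P_r(X^t_r)/f(y+1)$, so that $k$ pays $c_rw^L_r$ on $r\in D$. By \eqref{support} and \eqref{F2}, $w^t_r\le\theta^t_0$. Thus \eqref{F3} gives $w_r^{t(i)}\le Q(X_a+i)$ for all $r\in S$ and $i\ge1$.

By Lemma \ref{augment}(b), one step raises $w_r$ for at most two resources: the one whose load rises, and the one on which the holding of $k$ rises. At most $i-1$ steps follow time $t(i)$. So at most $2(i-1)$ resources have $w^L_r>Q(X_a+i)$.

List $D$ as $r_1,r_2,\dots$ in nonincreasing order of $w^L_r$. For $j\le|D|$, the index $i=\lceil j/2\rceil$ satisfies $2(i-1)<j$ and $i\le z$. Therefore
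\[
w^L_{r_j}\le Q(X_a+\lceil j/2\rceil)\le H+\Delta_a(X_a+\lceil j/2\rceil).
\]
Each index $i$ occurs at most $\min\{2,z\}$ times, and $\sum_{i=1}^z\Delta_a(X_a+i)=H-H_0$. Using \eqref{coef},
\begin{align*}
\sum_{r\in D\cup\{a\}}x_{kr}P_r(X_r)
&\le\bigl(\alpha z+(\alpha-1)y\bigr)H+\min\{2,z\}(y+1)(H-H_0)+yH_0\\
&=\alpha(y+z)H+\bigl[\min\{2,z\}(y+1)-y\bigr](H-H_0).
\end{align*}
The square bracket equals $1$ if $z=1$, and $y+2$ if $z\ge2$. In both cases it is at most $y+z$. Since $0\le H-H_0\le H$, the total is at most $(\alpha+1)(y+z)H$, as required.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{exact}]
\emph{Sufficiency.} Assume (b). Define
\[
M_r(t)=P_r(t)+(\lceil t/K\rceil-1)\Delta_r(t),\qquad\Phi(X)=\sum_r\sum_{t=1}^{X_r}M_r(t).
\]
Let $X$ minimize $\Phi$ over all nonnegative integer vectors with sum $n$. List the $n$ places resource by resource, and deal them cyclically to the coalitions, starting with the larger ones. By (b), coalition $k$ receives exactly $n_k$ places. Moreover $\lfloor X_r/K\rfloor\le x_{kr}\le\lceil X_r/K\rceil$.

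Let $k$ deviate, producing loads $X'$. When the load of $r$ is $t$, the coalition has $x_{kr}+t-X_r$ members there. For $t>X_r$ this number is at least $\lfloor X_r/K\rfloor+t-X_r\ge\lceil t/K\rceil$. By \eqref{marg}, raising the load from $t-1$ to $t$ then costs at least $M_r(t)$. For $t\le X_r$ the number is at most $\lceil X_r/K\rceil-(X_r-t)\le\lceil t/K\rceil$, so lowering the load from $t$ to $t-1$ saves at most $M_r(t)$. The cost of $k$ therefore changes by at least $\Phi(X')-\Phi(X)\ge0$.

\medskip\noindent
\emph{Necessity.} Assume (b) fails. Let $q=\min_kn_k$, and let $J\ge1$ be the number of coalitions of size greater than $q$. Some size is at least $q+2$, so
\[
Z=n-qK-J-1\ge0 .
\]
Put $\delta=1/n^2$ and $\varepsilon=\delta/(4n)$. Take three resources with the following costs at loads $t\ge1$:
\[
P_A(t)=\begin{cases}0&t\le J\\ 1&t=J+1\\ 1+3\varepsilon&t=J+2\\ 2&t>J+2,\end{cases}
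\qquad
P_B(t)=\begin{cases}0&t<qK\\ (1+\varepsilon)/q&t=qK\\ 2&t>qK,\end{cases}
\]
\[
P_E(t)=\begin{cases}1+2\varepsilon&t\le Z\\ 1+\delta&t>Z.\end{cases}
\]
Any further resources have constant cost $2$.

Suppose $x$ is an equilibrium. By \eqref{marg}, adding a member to $E$ always costs at most $1+n\delta<1+1/q\le2$. Removing a member saves at least what that member pays. So nobody pays $2$. Hence only $A,B,E$ are used, $X_A\le J+2$, and $X_B\le qK$.

\medskip\noindent
\textbf{Case 1:} $X_B=qK$.

A coalition with more than $q$ members on $B$ would save more than $1+1/q$ by removing one, and would move it to $E$. So every coalition has exactly $q$ members on $B$, and at most $J$ coalitions use $A$.
\begin{itemize}
\item If $X_A\le J$, a coalition of size $q$ moves a member from $B$ to $A$. It saves $1+\varepsilon$ and pays at most $1$.
\item If $X_A=J+1$, some coalition has at least two members on $A$. It moves one to $E$, saving at least $2$ and paying less than $2$.
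\item If $X_A=J+2$, then $X_E=Z-1$. Moving a member from $A$ to $E$ saves at least $1+3\varepsilon$ and costs exactly $1+2\varepsilon$.
\end{itemize}
Each possibility contradicts equilibrium.

\medskip\noindent
\textbf{Case 2:} $X_B<qK$.

Any coalition with fewer than $q$ members on $B$ can add one there at a cost of at most $1+\varepsilon$. Such a coalition exists, and it has a member outside $B$, who must therefore pay at most $1+\varepsilon$. That member is on $A$, and $X_A\le J+1$. It follows that $X_E\ge Z+1$, so $E$ is used and its users pay $1+\delta$.

Consider any coalition that uses $E$. Adding a member to $A$ would cost it $0$ if $X_A<J$, and at most $1+3n\varepsilon<1+\delta$ if $X_A=J+1$. Hence $X_A=J$. The coalition has a member on $A$, since otherwise it could add one there at cost $1$. It has at least $q$ members on $B$, since otherwise it could add one there at cost at most $1+\varepsilon$.

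So a coalition that uses $E$ has at least $q+1$ members on $A$ and $B$ together, and every other coalition has all its members there. Thus
\[
X_A+X_B\ge\sum_k\min\{n_k,q+1\}=qK+J .
\]
This contradicts $X_A=J$ and $X_B<qK$.
\end{proof}

\end{document}
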